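# Universality of Nested Safety Specifications for Probabilistic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuing PCTL (CPCTL) is a logic of nested probabilistic safety requirements for which value iteration solves the synthesis problem under a generalized Slater assumption. We determine exactly which sets of thresholds can be feasible, and which can satisfy this assumption, for finite MDPs with rational probabilities and history-dependent randomized policies.

Leave $d$ thresholds of a safe PCTL formula free and fix the others to rationals. The feasible threshold vectors form an effectively closed down-set $K\subseteq[0,1]^d$. Those satisfying Slater's assumption form an effectively open down-set $O\subseteq K\cap[0,1)^d$. We prove that **every** such pair occurs, already for a CPCTL formula of nesting depth two that uses only conjunction and the globally operator.

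It follows that Slater's assumption is undecidable and that no terminating algorithm separates Slater instances from infeasible ones, even on one fixed MDP. The construction also characterizes the feasible regions of co-safe PCTL, taken as the negations of safe formulas, and of full PCTL. In particular, co-safe synthesis, which has been reported decidable, is undecidable. A separate reduction gives the same conclusion for co-safe satisfiability.

## 1 Introduction

A controller subject to several probabilistic requirements has to trade them against each other. For a conjunction of avoidance constraints on a Markov decision process (MDP), the achievable probabilities form a polytope, which linear programming can query [8]. Much less is known when the requirements are nested, as in "with high probability, never visit a state from which the risk is high".

Ohlmann, Hamel-De le Court and Belardinelli [1] introduced CPCTL to express such requirements. Their algorithm, CPCTL-VI, is sound, and it finds a policy whenever all thresholds can be raised slightly without losing feasibility. They call this condition Slater's generalized assumption. They observe non-convex Pareto curves in experiments, and they leave the decidability of safe PCTL open. This raises three questions. What shapes can the frontier take? How far can the part covered by Slater's assumption be from the whole? Can the assumption be checked?

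We answer all three with one theorem: apart from monotonicity and semi-computability, the feasible region and the Slater region inside it are arbitrary.

The main obstacle is that earlier simulations of machines in PCTL rely on equalities between probabilities, and an equality cannot hold with a margin. In our simulation every equation has a tolerance, which the policy pays for by reaching the accepting state later on. Discounting makes the tolerance shrink, going back in time, faster than the machine can amplify errors. A positive margin is therefore available exactly when the machine accepts. CPCTL also has no disjunction, so the discrete choices of the machine must all be enforced through a single outer threshold.

**Contributions.** All synthesis results concern finite rational MDPs and history-dependent randomized policies.

1. **A universality theorem.** We characterize the pairs of Slater and feasible regions of safe PCTL, and realize each pair in depth-two CPCTL (Theorem 1).
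2. **The limits of synthesis under Slater's assumption.** The assumption is $\Sigma^0_1$-complete, even on instances known to be feasible. No procedure with the guarantees of CPCTL-VI has a computable running-time bound on Slater instances. Optimal probabilities can be uncomputable (Corollaries 1 and 2).
3. **Beyond safety.** We characterize the feasible regions of co-safe and of full PCTL, and prove that co-safe synthesis and satisfiability are undecidable (Theorems 3 and 4, Corollary 3).

Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 states the main theorem and its consequences, and Sec. 5 gives the construction. Sec. 6 treats co-safe and full PCTL, and Sec. 7 concludes. Two proofs are deferred to the appendices.

## 2 Related Work

**Undecidability of synthesis.** Brázdil, Brožek, Forejt and Kučera [5] proved high undecidability for a PCTL fragment with exact probabilities and liveness operators. The closest lower bound is that of Bordais, Busatto-Gaston, Guha and Raskin [4]. They simulate counter machines with randomized policies and obtain co-r.e.-completeness for non-strict window constraints, which may involve linear combinations of probabilities and must hold along all paths. These formulas lie outside CPCTL, and their probability-one constraints leave no room for a margin. Neither work describes the feasible regions.

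**Co-safe objectives.** Song, Feng and Zhang [16] state that co-safe PCTL synthesis is decidable for general strategies, and that satisfiability is then decidable too. The synthesis statement is recorded in [1]. By Corollary 3, it cannot hold for any fragment that contains conjunction and two nested levels of until with lower bounds, whether the bounds are strict or not. We do not analyse their proof.

**Satisfiability.** Chodil and Kučera [6, 7] proved PCTL satisfiability undecidable, using invariants that hold with probability one. Theorem 4 needs only strict lower bounds on next and until. Its proof borrows three of their devices: one-step probabilities as registers, cyclic colours, and comparisons through complementary events.

**Other ingredients.** Simulating machines by piecewise affine maps is classical [11]. Representing a choice of transition by weighted copies of a configuration follows Balas [3]. Lemma 7 extends to safe PCTL a finite-memory statement made for CPCTL in the appendix of [1].

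**Summary.** Every region in the table is a down-set.

| Class | Regions | Decision problem |
|---|---|---|
| Multi-objective avoidance | polytopes [8] | PTIME [8] |
| CPCTL, safe PCTL | effectively closed (Thm. 1) | $\Pi^0_1$-complete |
| Their Slater regions | effectively open (Thm. 1) | $\Sigma^0_1$-complete |
| Co-safe PCTL | effectively open (Thm. 3) | $\Sigma^0_1$-complete |
| PCTL | effectively analytic (Thm. 3) | $\Sigma^1_1$-hard [5] |

## 3 Preliminaries

### 3.1 Stochastic Models

An MDP has finitely many states and actions, rational transition probabilities, an initial state, and a labelling of states by atoms. A *history* is a finite path of states. A *policy* $\pi$ maps each history to a distribution over the available actions, and induces a Markov chain on histories.

We write $\mathbb P_\pi(\varphi\mid\rho)$ for the probability of a path formula $\varphi$ when $\pi$ continues from the history $\rho$. This is defined even if $\rho$ itself has probability zero. We omit $\rho$ at the initial state. A single policy is used for all operators of a formula.

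### 3.2 Probabilistic and Temporal Specifications

We use PCTL in positive normal form, with the standard semantics [2]:

$$\Phi::=a\mid\neg a\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\mathbb P_{\ge q}(\varphi)\mid\mathbb P_{>q}(\varphi),\qquad \varphi::=\mathbf X\Phi\mid\Phi\,\mathbf U\,\Phi\mid\Phi\,\mathbf W\,\Phi .$$

- *Safe* formulas [10] use only $\ge$, $\mathbf X$ and $\mathbf W$.
- *Co-safe* formulas use only $>$, $\mathbf X$ and $\mathbf U$. Up to equivalence, they are the negations of safe formulas.
- *CPCTL* [1] consists of the safe formulas without $\vee$ and $\mathbf X$ in which every weak until has the form $\Phi_1\mathbf W(\Phi_1\wedge\Phi_2)$.

The operator $\mathbf G\Phi=\Phi\,\mathbf W(\Phi\wedge\bot)$ belongs to CPCTL, and $\mathbf F\Phi=\top\,\mathbf U\,\Phi$ is co-safe. A formula is *feasible* on an MDP if some policy satisfies it. Lowering a threshold weakens a formula.

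### 3.3 Effective Sets

Vectors are ordered coordinatewise, and $|\cdot|$ is the maximum norm. The notation $p<p'$ means strict inequality in every coordinate. A *down-set* is a downward closed subset of $[0,1]^d$.

A subset of $[0,1]^d$ is *effectively open* if it is the union of a computably enumerable family of relatively open rational boxes. It is *effectively closed* if its complement is effectively open. It is *effectively analytic* if it is the projection of an effectively closed subset of $[0,1]^d\times\mathbb N^{\mathbb N}$. Projections of arithmetical sets are effectively analytic [14].

## 4 Feasible and Slater Regions

### 4.1 Definition and Problem Statement

Let $\Phi^{+\delta}$ be $\Phi$ with $\delta$ added to every threshold. It is defined only if all resulting thresholds are at most $1$.

**Definition 1 (Slater's generalized assumption [1]).** An MDP and a safe formula $\Phi$ satisfy the assumption if $\Phi^{+\delta}$ is feasible for some $\delta>0$.

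In [1] each threshold has its own increment. The two versions are equivalent by monotonicity.

**Definition 2 (Regions).** A *template* $\Phi(p)$ is a formula whose thresholds are rationals or variables $p_1,\dots,p_d$, with each variable occurring at least once. Its *feasible region* on an MDP is the set of $p\in[0,1]^d$ for which $\Phi(p)$ is feasible. The *Slater region* of a safe template is the set of $p$ for which $\Phi(p)$ satisfies Slater's assumption.

Our problem is to determine which regions occur. Fix atoms $c,o_1,\dots,o_d$ and a set $J$ of $6d+25$ further atoms. Put

$$\Theta=c\wedge\bigwedge_{a\in J}\mathbb P_{\ge1/2}(\mathbf G a),\qquad \Psi_\theta=\mathbb P_{\ge\theta}(\mathbf G\,\Theta).$$

For rational $\theta$, we consider the CPCTL template

$$\Psi_\theta\wedge\bigwedge_{l=1}^d\mathbb P_{\ge p_l}(\mathbf G\,o_l).\tag{1}$$

The *score* of a policy $\pi$ is $\mathbb P_\pi(\mathbf G\Theta)$. Its *outcome* is the vector $(\mathbb P_\pi(\mathbf G o_l))_{l\le d}$.

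### 4.2 The Universality Theorem

**Theorem 1 (Universality).** *Let $d\ge1$ and $O,K\subseteq[0,1]^d$. The following are equivalent.*

*(a) $O$ and $K$ are the Slater and feasible regions of a safe template on some MDP.*

*(b) $O$ is an effectively open down-set, $K$ is an effectively closed down-set, and $O\subseteq K\cap[0,1)^d$.*

*(c) $O$ and $K$ are the Slater and feasible regions of a template of the form (1) on some MDP.*

The theorem rests on the next two statements. The first is proved in Sec. 5 and does not require down-sets. The second is proved in Appendix A.

**Theorem 2 (Realization).** *Let $O\subseteq K\subseteq[0,1]^d$, with $O$ effectively open and $K$ effectively closed. From enumerations of $O$ and of the complement of $K$, one can compute an MDP and a rational $\theta$ such that:*

*(i) the outcomes of the policies satisfying $\Psi_\theta$ are exactly the points of $K$;*

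*(ii) every policy with score greater than $\theta$ has its outcome in $O$;*

*(iii) every point of $O$ is the outcome of a policy satisfying $\Psi_\theta^{+\delta}$ for some $\delta>0$.*

**Lemma 1 (Upper bounds).** *Feasible regions are effectively closed for safe templates, effectively open for co-safe templates, and effectively analytic for all templates. Slater regions of safe templates are effectively open. All of this is uniform in the MDP and the template.*

*Proof of Theorem 1.* Clearly (c) implies (a). Lemma 1 and monotonicity show that (a) implies (b).

Assume (b) and apply Theorem 2. By (i), $p$ is feasible for (1) iff $p\le x$ for some $x\in K$, that is, iff $p\in K$.

If $p$ is in the Slater region, a witnessing policy has score at least $\mathbb P_\pi(\mathbf G\Theta^{+\delta})>\theta$ and outcome at least $p$. Hence $p\in O$ by (ii). Conversely, let $p\in O$. Since $O\subseteq[0,1)^d$ is open, it contains some $x>p$. By (iii), $p$ is in the Slater region. ∎

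### 4.3 Consequences for Synthesis

**Corollary 1 (Slater's assumption is undecidable).** *There are a fixed MDP and a fixed template (1) with $d=2$ such that, on rational inputs $p$:*

1. *Slater's assumption is $\Sigma^0_1$-complete and feasibility is $\Pi^0_1$-complete;*
2. *no decidable set contains every Slater vector and no infeasible vector.*

*On another fixed instance, every $p$ is feasible and Slater's assumption is still $\Sigma^0_1$-complete.*

*Proof.* Number the programs by integers $e\ge2$, and let $X_i$ be the set of programs that halt with output $i$. The sets $X_0$ and $X_1$ are disjoint, $\Sigma^0_1$-complete and recursively inseparable. Put $p^e=(1/e,\,1-1/e)$ and $\varepsilon_e=1/(4e^2)$, and define

$$O=\bigcup_{e\in X_1}\{p:p<p^e+\varepsilon_e\mathbf 1\},\qquad [0,1]^2\setminus K=\bigcup_{e\in X_0}\{p:p>p^e-\varepsilon_e\mathbf 1\}.$$

For $e\ne e'$ we have $|1/e-1/e'|>\varepsilon_e+\varepsilon_{e'}$. It follows that $O\subseteq K\cap[0,1)^2$, that $p^e\in O$ iff $e\in X_1$, and that $p^e\notin K$ iff $e\in X_0$. Theorem 1 gives both items. For the last claim, take $K=[0,1]^2$ instead. ∎

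The guarantees stated for CPCTL-VI in [1] are that it halts on every Slater instance and on no infeasible one. By item 2, termination is undecidable for every procedure with these guarantees. Its running time on Slater instances also has no computable bound, since cutting it off at that bound would give a decidable separator.

**Corollary 2 (Values and policies).** *Let $0\le\alpha\le\beta\le1$, where $\alpha$ is the supremum and $\beta$ the infimum of a computable sequence of rationals. Some instance of (1) with $d=1$ has Slater region $[0,\alpha)$ and feasible region $[0,\beta]$. Moreover, some feasible CPCTL instance has no computable satisfying policy.*

*Proof.* The first claim is a case of Theorem 1. For the second, apply Theorem 2 with $O=\emptyset$ and a nonempty effectively closed $K\subseteq[0,1]$ that has no computable point. One such $K$ is the set of separators of $X_0$ and $X_1$, embedded in the Cantor set. By Lemma 3(c) below, a computable policy has a computable outcome. ∎

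## 5 From Counter Machines to Nested Safety Constraints

### 5.1 Machines with Real Inputs

We use nondeterministic two-counter machines that read the binary digits of a point $x\in[0,1]^d$. The control states are $1,\dots,Q$, where $1$ is initial and $Q\ge2$ is accepting. A *configuration* is a vector

$$z=(1,q,u_1,u_2,x_1,\dots,x_d)\in\mathbb R^{d+4},$$

with coordinates numbered from $0$. Here $u_i=2^{-k}$ represents the counter value $k$, and $x_l$ is the unread part of the $l$-th input. The initial configuration is $\iota(x)=(1,1,1,1,x)$.

A transition has a source state, a target state and one of the following instructions.

| Instruction | Guard | Update |
|---|---|---|
| skip | none | none |
| increment $i$ | none | $u_i\gets u_i/2$ |
| zero test $i$ | $u_i=1$ | none |
| decrement $i$ | $u_i\le1/2$ | $u_i\gets2u_i$ |
| read $b\in\{0,1\}$ from $l$ | $b/2\le x_l\le(b+1)/2$ | $x_l\gets2x_l-b$ |

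For a transition $\tau$, let $B_\tau$ be the closed box of configurations in which $q$ is the source of $\tau$, all $u_i$ and $x_l$ lie in $[0,1]$, and the guard holds. Let $f_\tau$ be the affine map that performs the update and sets $q$ to the target. This map is $2$-Lipschitz. The only transition with source $Q$ is a skip loop, called $\mathrm{acc}$.

A sequence of transitions $\tau_0,\tau_1,\dots$ defines *iterates* $z_0=\iota(x)$ and $z_{n+1}=f_{\tau_n}(z_n)$.

- A *run on $x$* is an infinite sequence with $z_n\in B_{\tau_n}$ for all $n$. It is *accepting* if it contains $\mathrm{acc}$.
- The machine *loosely accepts* $x$ if some finite sequence $\tau_0,\dots,\tau_N$ with $\tau_N=\mathrm{acc}$ satisfies $\operatorname{dist}(z_n,B_{\tau_n})\le1/4$ for all $n\le N$.

**Lemma 2.** *For $O$ and $K$ as in Theorem 2, one can compute a machine with the following properties. Every point of $K$ has a run, and every point of $O$ has an accepting run. Every point with a non-accepting run lies in $K$, and every loosely accepted point lies in $O$.*

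*Proof.* At stage $k$, the machine reads one more digit of each coordinate. The digits read so far define a closed dyadic cube $I_k$ of side $2^{-k}$. Let $I_k^+$ be the set of points of $[0,1]^d$ within distance $2^{-k}$ of $I_k$. The machine runs both enumerations for $k$ steps, and then:

- accepts if $I_k^+$ lies in a listed box of $O$;
- blocks if $I_k$ lies in a listed box of the complement of $K$;
- otherwise starts the next stage.

Two counters suffice by Minsky's simulation [13], since reading a digit only branches the control.

Along a run on $x$ we have $x\in I_k$, and some digit can always be read. Thus points of $K$ are never blocked. Since the cubes shrink to $x$, points of $O$ are eventually accepted, and a point outside $K$ has no non-accepting run.

Now consider a loosely accepting sequence. In its iterates, $q$ is an integer and, inductively, $u_i\in\{1,\frac12,\frac14,\dots\}$. Distance at most $1/4$ therefore forces the control and counter guards to hold exactly. So the sequence is a true computation of the program on the digits it reads, and it accepts at some stage $k$. If $\xi$ is the lower corner of $I_k$, the input coordinates of $z_N$ are $2^k(x_l-\xi_l)$. These lie in $[-\frac14,\frac54]$, so $x\in I_k^+\subseteq O$. ∎

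### 5.2 The MDP

Fix any machine, with set of transitions $T$. Put

$$m=|T|+1,\qquad D=2mQ,\qquad\lambda=\frac1{100D},\qquad\theta=\frac1{8m}.$$

**States.** There are three *spine* states $s_0,s_1,s_2$, *gadget* states $(s_j,g)$ for $g\in T\cup\{\circ\}$, and one absorbing *sink* for each set of atoms, labelled by that set. Spine and gadget states carry $c$, all $o_l$ and all of $J$.

A spine state $s_j$ has one action. With probability $\lambda$ it follows $s_0\to s_1\to s_2\to s_1$. It moves to each of the $m$ gadgets $(s_j,g)$ with probability $(1-\lambda)/m$. Let $\rho_n$ be the unique history that makes $n$ steps along the spine. *Round $n$* consists of $\rho_n$ and its $m$ gadget successors.

**Actions.** An action at a gadget is a pair $(v,y)$ with $y\in\{0,1\}^d$. At a gadget $\tau\in T$, the component $v$ is either *idle* or a vertex of $B_\tau$. At the gadget $\circ$ it is always idle.

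Fix a policy. In round $n$, let $\beta_{n,\tau}\in[0,2]$ be twice the probability of not being idle at gadget $\tau$. Let $z_{n,\tau}\in B_\tau$ be the mean of $v$ given that it is not idle, chosen arbitrarily if $\beta_{n,\tau}=0$. We call $\tau$ *active* in round $n$ if $\beta_{n,\tau}\ge1$. Let $y_n$ be the mean of $y$, averaged over the $m$ gadgets of the round. Define

$$Z_n=\sum_\tau\beta_{n,\tau}z_{n,\tau},\qquad Z'_n=\sum_\tau\beta_{n,\tau}f_\tau(z_{n,\tau}),\qquad h_n=\beta_{n,\mathrm{acc}},\qquad x=(1-\lambda)\sum_n\lambda^ny_n.$$

The *errors* of the simulation are $e_0=Z_0-\iota(x)$ and $e_{n+1}=Z_{n+1}-Z'_n$. We also need the tails

$$H_n=\sum_{k\ge0}\lambda^kh_{n+k},\qquad E_n=\sum_{k\ge0}\lambda^{2k}e_{n+2k+1}.$$

The vectors $Z_n$, $Z'_n$ and $\iota(x)$ lie in $[0,D]^{d+4}$. Hence $|e_n|\le D$ and $|E_n|\le2D$.

**Payoffs.** The set $J$ consists of an atom $a_*$ and the atoms $(j,i,\pm)$ with $j\in\{\mathrm{init},0,1\}$ and $0\le i\le d+3$. Put $C=2D/\lambda$. We give each $a\in J$ a payoff $W_a(n)$ in round $n$.

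For $a=(\mathrm{init},i,\pm)$,

$$W_a(n)=\lambda h_n\mp(1-\lambda)\,\iota(y_n)[i]+\begin{cases}\pm Z_0[i]-\lambda C/(1-\lambda)&\text{if }n=0,\\ C&\text{if }n\ge1.\end{cases}$$

For $a=(j,i,\pm)$ with $j\in\{0,1\}$,

$$W_a(n)=\lambda h_n+\begin{cases}\mp Z'_n[i]-\lambda C&\text{if }n\equiv j\pmod 2,\\ \pm Z_n[i]/\lambda+C&\text{otherwise.}\end{cases}$$

Each of $Z_n,Z'_n,h_n,y_n$ is a sum, over the gadgets, of expectations of rational functions of the action played. For $Z'_n$ this uses that $f_\tau$ is affine. The case distinctions above depend only on the last state of $\rho_n$. So there are rationals $w_a(t,\alpha)$, indexed by gadget states $t$ and actions $\alpha$, such that $W_a(n)$ is the sum of the expected values of $w_a$ at the gadgets of round $n$. By adding a constant at the gadgets in $T$ and compensating at $\circ$, we arrange that $w_a\ge1$ at every gadget in $T$.

For $a_*$, define $w_{a_*}$ to be $-1$ on idle actions and $+1$ on other actions at the gadgets in $T$, and $m$ at $\circ$. Its expected value at gadget $\tau$ is $\beta_{n,\tau}-1$. The resulting payoff satisfies $W_{a_*}(n)\ge1$.

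**Transitions to sinks.** Choose a rational $\kappa>0$ with $\kappa|w_a(t,\alpha)|\le1/4$ for all $a,t,\alpha$. Put $\gamma_\circ=0$, $\gamma_{\mathrm{acc}}=1/4$, and $\gamma_\tau=1/8$ for all other $\tau$. The action $\alpha=(v,y)$ at $t=(s_j,g)$ leads to a sink whose label is drawn as follows.

- It contains $o_l$ iff $y_l=1$.
- With probability $\gamma_g$, it contains $c$ and all of $J$.
- Otherwise it omits $c$, and contains each $a\in J$ independently with probability $(\frac12+\kappa w_a(t,\alpha)-\gamma_g)/(1-\gamma_g)$.

Overall, the label contains $a$ with probability $\frac12+\kappa w_a(t,\alpha)$. Put $\kappa'=\kappa(1-\lambda)/m$.

**Lemma 3.** *For every policy, the following hold.*

*(a) $\Theta$ holds at a reachable sink iff the sink carries $c$. It holds at gadget $\tau\in T$ in round $n$ iff $\tau$ is active in that round.*

*(b) For $a\in J$ we have $\mathbb P_\pi(\mathbf Ga\mid\rho_n)=\frac12+\kappa'\sigma_a(n)$, where*

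$$\sigma_{(\mathrm{init},i,\pm)}(0)=\lambda H_0\pm e_0[i],\qquad\sigma_{(n\bmod2,\,i,\pm)}(n)=\lambda H_n\pm E_n[i],$$

*and $\sigma_a(n)\ge1$ in all other cases.*

*(c) The outcome is $x$, and the score is $\theta(1-\lambda)\sum_n\lambda^nk_n$. Here $k_n=0$ if $\Theta$ fails at one of $\rho_0,\dots,\rho_n$. Otherwise $k_n$ is the number of transitions active in round $n$, with $\mathrm{acc}$ counted twice.*

*Proof.* A sink is reached almost surely, and $\mathbf Ga$ then holds iff that sink carries $a$. At a gadget, the probability of $\mathbf Ga$ is therefore $\frac12$ plus $\kappa$ times the expected value of $w_a$. This gives (a).

Summing over the later rounds gives the formula in (b) with $\sigma_a(n)=\sum_k\lambda^kW_a(n+k)$. Clearly $\sigma_{a_*}(n)\ge1$.

For $a=(\mathrm{init},i,\pm)$, the constants cancel in $\sigma_a(0)$. Since $\iota$ is affine, $(1-\lambda)\sum_n\lambda^n\iota(y_n)=\iota(x)$, which gives the stated value. For $n\ge1$ we have $W_a(n)\ge C-1\ge1$.

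For $a=(j,i,\pm)$ and $n\equiv j$, we have

$$W_a(n)+\lambda W_a(n+1)=\lambda h_n+\lambda^2h_{n+1}\pm e_{n+1}[i],$$

and summing gives the stated value. For $n\not\equiv j$,

$$\sigma_a(n)=W_a(n)+\lambda\sigma_a(n+1)\ge C-D/\lambda-2\lambda D\ge1.$$

For (c), each gadget of round $n$ is reached with probability $\lambda^n(1-\lambda)/m$. This gives the outcome. By (a), gadget $g$ contributes $\gamma_g$ times this probability to the score if $\Theta$ holds at $\rho_0,\dots,\rho_n$ and at the gadget. Otherwise it contributes nothing. ∎

### 5.3 Soundness and Completeness

By Lemma 3(b), the errors are bounded in terms of the future weight on $\mathrm{acc}$. That weight is itself restricted only by equations containing those errors. The next lemma breaks this circularity. It assumes nothing about the policy after round $N$.

**Lemma 4 (Tracking).** *Suppose that $\Theta$ holds at $\rho_0,\dots,\rho_N$, that $\tau_n$ is active in round $n$ for each $n\le N$, and that $\tau_n\ne\mathrm{acc}$ for $n<N$. Then $\tau_N$ is the only transition active in round $N$. Moreover, the iterates of $\tau_0,\dots,\tau_N$ on the outcome $x$ satisfy*

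$$\operatorname{dist}(z_n,B_{\tau_n})\le4^{\,n-N-1}\qquad(n\le N).$$

*Proof.* Write $\omega_n=4^{n-N}$. Let $r$ be the least number $r\ge2$ such that $h_n\le r\omega_n$ for all $n<N$. Since $h_n\le2$, this bound holds for all $n$. Hence

$$H_n\le\frac{r\omega_n}{1-4\lambda}\le2r\omega_n .$$

By Lemma 3(b), $|e_0|\le2\lambda r\omega_0$ and $|E_n|\le2\lambda r\omega_n$ for $n\le N$.

For $n<N$, write $e_{n+1}=E_n-\lambda^2E_{n+2}$. We bound the last term in two cases.

- If $n+2\le N$, then $\lambda^2|E_{n+2}|\le32\lambda^3r\omega_n\le\lambda r\omega_n$.
- If $n=N-1$, then $\lambda^2|E_{n+2}|\le2D\lambda^2\le\lambda/4\le\lambda r\omega_n$.

So $|e_{n+1}|\le3\lambda r\omega_n$, and therefore $|e_n|\le2\lambda r\omega_n$ for every $n\le N$.

Coordinate $0$ of both $Z_n$ and $Z'_n$ equals $\beta_n:=\sum_\tau\beta_{n,\tau}$. Thus, for $n\le N$,

$$\beta_n-1=\sum_{i\le n}e_i[0]\le3\lambda r\omega_n .$$

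For $n<N$, a transition other than $\mathrm{acc}$ is active, so $h_n\le\beta_n-1\le3\lambda r\omega_n$. Minimality of $r$ gives $r\le\max(2,3\lambda r)$, which forces $r=2$. We obtain

$$|e_n|\le4\lambda\omega_n,\qquad0\le\beta_n-1\le6\lambda\omega_n\qquad(n\le N).$$

In particular $\beta_N<2$, so only one transition is active in round $N$.

Put $\bar z_n=z_{n,\tau_n}\in B_{\tau_n}$. Both $Z_n-\bar z_n$ and $Z'_n-f_{\tau_n}(\bar z_n)$ are nonnegative combinations, of total weight $\beta_n-1$, of vectors of norm at most $Q$. So both have norm at most $6Q\lambda\omega_n$. Combining this with the bound on the errors gives

$$|\bar z_0-\iota(x)|\le12Q\lambda\omega_0,\qquad|\bar z_{n+1}-f_{\tau_n}(\bar z_n)|\le12Q\lambda\omega_{n+1}\quad(n<N).$$

Each $f_\tau$ is $2$-Lipschitz and $\omega_{n+1}=4\omega_n$. By induction, $|\bar z_n-z_n|\le24Q\lambda\omega_n\le\omega_n/4$. ∎

**Lemma 5 (Soundness).** *Let a policy have outcome $x$. If its score equals $\theta$, then exactly one transition is active in each round, and these transitions form a non-accepting run on $x$. If its score exceeds $\theta$, then $x$ is loosely accepted.*

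*Proof.* Suppose first that $k_n=1$ for all $n$. Then the score is $\theta$, the formula $\Theta$ holds along the whole spine, and each round has a unique active transition $\tau_n\ne\mathrm{acc}$. Lemma 4 applies for every $N$. Letting $N\to\infty$ gives $z_n\in B_{\tau_n}$ for every $n$.

Otherwise, let $N$ be least with $k_N\ne1$. Since $0\le k_n\le m$ and $m\lambda/(1-\lambda)<1$, the sum $\sum_n\lambda^n(k_n-1)$ is nonzero and has the sign of $k_N-1$. So the score differs from $\theta$, and it exceeds $\theta$ only if $k_N\ge2$. In that case Lemma 4 applies to any transition active in round $N$. That transition is the only active one, so $k_N\ge2$ forces it to be $\mathrm{acc}$. The distance bound gives loose acceptance. ∎

**Lemma 6 (Completeness).** *For every run on $x$, some policy with outcome $x$ satisfies $\Psi_\theta$ and activates, in each round, exactly the corresponding transition of the run. If the run is accepting, some policy with outcome $x$ satisfies $\Psi_\theta^{+\delta}$ for some $\delta>0$.*

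*Proof.* Let $(\tau_n)$ be the run and $(z_n)$ its iterates, and let $\eta\in[0,1]$. At gadget $\tau_n$ in round $n$, play a non-idle action with probability $(1+\eta)/2$, using a distribution on vertices with mean $z_n$. Be idle at all other gadgets. Always draw $y$ with mean $x$.

The outcome is $x$. We have $Z_n=(1+\eta)z_n$ and $Z'_n=(1+\eta)z_{n+1}$. Hence $|e_0|=\eta$, and all other errors vanish.

Take $\eta=0$. By Lemma 3, $\Theta$ holds along the spine and $k_n\ge1$ for all $n$. So $\Psi_\theta$ holds.

If $\mathrm{acc}$ first occurs at position $N$, then $H_n\ge\lambda^N$ for all $n$. Take $\eta=\lambda^{N+1}/2$. Every $\sigma_a(n)$ is then at least $\eta$, and so is the expected value of every $w_a$ at an active gadget. Put $\delta=\min(\kappa'\eta,\theta\lambda^N)$. Then $\Theta^{+\delta}$ holds along the spine, at the active gadgets, and at the reachable sinks carrying $c$. Since $k_n=1$ for $n<N$ and $k_n=2$ afterwards,

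$$\mathbb P_\pi(\mathbf G\Theta^{+\delta})\ge\theta(1+\lambda^N)\ge\theta+\delta.\qquad∎$$

*Proof of Theorem 2.* Apply the construction to the machine of Lemma 2. By Lemma 5, score $\theta$ gives an outcome in $K$, and a larger score gives an outcome in $O\subseteq K$. This proves (ii) and one inclusion of (i). Lemma 6 gives the other inclusion and (iii). ∎

## 6 Beyond Safety

### 6.1 Co-safe and Full PCTL

**Theorem 3.** *A down-set $R\subseteq[0,1)^d$ is the feasible region of a co-safe template on some MDP iff it is effectively open. A down-set $R\subseteq[0,1]^d$ is the feasible region of a PCTL template on some MDP iff it is effectively analytic.*

*Proof.* Both conditions are necessary by Lemma 1.

*Co-safe templates.* Apply Theorem 2 with $O=R$ and any effectively closed $K\supseteq R$. Label the sinks with a new atom $\mathit{end}$. For $a\in J\cup\{o_1,\dots,o_d\}$, the events $\mathbf Ga$ and $\mathbf F(\mathit{end}\wedge a)$ agree almost surely. For any state formula $\Gamma$, so do $\mathbf G\Gamma$ and $\Gamma\,\mathbf U(\Gamma\wedge\mathit{end})$.

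Put $\Theta'=c\wedge\bigwedge_{a\in J}\mathbb P_{>1/2}(\mathbf F(\mathit{end}\wedge a))$ and consider the template

$$\mathbb P_{>\theta}\big(\Theta'\,\mathbf U\,(\Theta'\wedge\mathit{end})\big)\wedge\bigwedge_l\mathbb P_{>p_l}\big(\mathbf F(\mathit{end}\wedge o_l)\big).\tag2$$

At every history, $\Theta^{+\delta}$ implies $\Theta'$, and $\Theta'$ implies $\Theta$. By Theorem 2(ii) and (iii), the outcomes of the policies satisfying the first conjunct are exactly the points of $R$. So $p$ is feasible iff $p<x$ for some $x\in R$, that is, iff $p\in R$.

*General templates.* Let $R$ be the projection of an effectively closed set $Y\subseteq[0,1]^d\times\mathbb N^{\mathbb N}$. Modify the machine of Lemma 2 so that it never enters the accepting state. At stage $k$ it reads digits as before and guesses an integer $n_k$ with a nondeterministic loop. It runs the enumeration of the complement of $Y$ for $k$ steps. It blocks if the product of $I_k$ with the cylinder of $n_1\cdots n_k$ lies in a listed basic open set. Otherwise it takes a distinguished transition $\tau_*$ and starts the next stage.

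Then $x\in R$ iff some run on $x$ takes $\tau_*$ infinitely often, and no point is loosely accepted. Label the spine states with a new atom $\mathit{sp}$, and the gadgets of $\tau_*$ with a new atom $\mathit{mk}$. Add to (1) the conjunct

$$\mathbb P_{\ge1}\Big(\mathbf G\big(\neg\mathit{sp}\vee\mathbb P_{>0}(\mathbf F(\mathit{mk}\wedge\Theta))\big)\Big).$$

It says that $\tau_*$ is active in infinitely many rounds. By Lemmas 5 and 6, the outcomes of the policies satisfying $\Psi_\theta$ and this conjunct are exactly the points of $R$. Since $R$ is a down-set, it is the feasible region. ∎

In particular, a feasible region need not be Borel. To see this, place an effectively analytic non-Borel set on the line $p_1+p_2=1$ and take its downward closure.

**Corollary 3.** *Co-safe PCTL synthesis is $\Sigma^0_1$-complete. Hardness holds for a fixed MDP and a fixed template of nesting depth two, with two rational thresholds as input. The problem remains undecidable if every $>$ is replaced by $\ge$.*

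*Proof.* On the MDP of Corollary 1, template (2) has feasible region $O$. Its non-strict version is equivalent to (1) on this MDP and has feasible region $K$. Lemma 1 gives the upper bound. ∎

### 6.2 Satisfiability

**Theorem 4.** *Satisfiability of co-safe formulas of nesting depth two is undecidable, over finite and over countable Markov chains. Equivalently, so is validity of safe formulas of that depth.*

Here no MDP fixes the branching structure, so a different reduction is needed. It is given in Appendix B.

## 7 Conclusions

One globally operator placed over a conjunction of avoidance constraints takes the feasible regions from polytopes to all effectively closed down-sets. Disjunction, the next operator and deeper nesting add no further regions to safe PCTL. Slater's assumption makes feasibility semi-decidable. However, the assumption cannot be checked, and the region it covers can be any effectively open down-set of feasible thresholds below one.

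Our construction uses randomized policies and keeps some thresholds fixed. It does not settle the case of deterministic policies, or the least number of inner operators needed for universality.

## A The Upper Bounds

### A.1 Feasible Regions

The policies form a computable product of simplices, which is effectively compact. We show by induction on a safe template $\Phi$ that the set of pairs $(p,\pi)$ for which $\Phi(p)$ fails at a history $\rho$ is effectively open, uniformly in $\rho$.

The Boolean cases are immediate. The formula $\mathbb P_{\ge q}(\Phi_1\mathbf W\Phi_2)$ fails iff there is a finite prefix-free set of finite continuations such that:

- their total probability exceeds $1-q$;
- along each of them, $\Phi_2$ fails throughout and $\Phi_1$ fails at the end.

The total probability is a rational polynomial in finitely many coordinates of $\pi$. So the condition is effectively open by induction. The case of $\mathbf X$ is the same, with continuations of one step.

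Projection along an effectively compact space preserves effective closedness, which settles safe templates. By negation, satisfaction of a co-safe template is effectively open, and so is its projection. For arbitrary templates, the same induction and its dual show that satisfaction is arithmetical. Its projection is therefore effectively analytic.

### A.2 Slater Regions

**Lemma 7 (Finite memory).** *If $\Phi$ is safe and $\Phi^{+\delta}$ is feasible for some $\delta>0$, then some finite-memory policy satisfies $\Phi$.*

*Proof.* Let $\varphi_1,\dots,\varphi_k$ be the path subformulas of $\Phi^{+\delta}$. A *profile* is a triple $(s,\mu,\nu)$, where $s$ is a state, $\mu$ is a set of state subformulas of $\Phi^{+\delta}$, and $\nu\in[0,1]^k$. A policy started at $s$ *realizes* the profile if all of $\mu$ holds and each $\varphi_j$ fails with probability at most $\nu_j$. By A.1, the realizable profiles form a compact set. The *exact profile* of a history lists its last state, all true subformulas and the exact failure probabilities.

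Choose $\eta\in(0,\frac12)$ so small that $\Lambda=1/(1-\eta-\eta^2)$ satisfies $(1+\eta)\Lambda\le1+\delta$. Say that $(s,\mu,\nu)$ *covers* $(s,\mu,\nu')$ if, for each $j$, either $\nu_j=0$ or $\nu_j<(1+\eta)\nu'_j$. Every profile covers a neighbourhood of itself. Hence a finite set $F$ of realizable profiles covers all realizable profiles.

For each $f\in F$, write $\nu^f$ for its vector and fix a policy $\pi_f$ realizing it. A safe path formula that fails does so at a finite time. So there is $L\ge2$ such that, for all $f$ and $j$, the probability under $\pi_f$ that $\varphi_j$ fails at a time $\ge L$ is at most $\eta\nu^f_j$.

Start with a profile $f\in F$ covering the initial exact profile of a policy that satisfies $\Phi^{+\delta}$. Follow $\pi_f$ for $L$ steps. Then switch to a profile in $F$ covering the exact profile reached, and repeat. This defines a finite-memory policy $\pi'$.

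*Mark* each history with the subformulas true at the corresponding history of the policy $\pi_f$ being followed. At a switch, use the new policy, which can only add marks. Let $\nu_j(\rho)$ be the failure probability of $\varphi_j$ at $\rho$ under the policy being followed. Let $R_j(\rho)$ be its failure probability under $\pi'$ when its operands are read from the marks. We claim that $R_j(\rho)\le\nu_j(\rho)+\delta$.

For a next formula, $R_j(\rho)\le\nu_j(\rho)$. For a weak until, let $R_j^b$ count only the failures that occur strictly before the $b$-th subsequent switch, with $R_j^0=0$. We show by induction on $b$ that $R_j^b\le\Lambda\nu_j^f$ wherever $\pi_f$ is started.

At any history $\rho$, split $\nu_j(\rho)=u+u'$ into failures strictly before the next switch and all other failures. Covering and the induction hypothesis give

$$R_j^{b+1}(\rho)\le u+(1+\eta)\Lambda u'.$$

Where $\pi_f$ is started, $u\le\nu_j^f$ and $u'\le\eta\nu_j^f$. The right side is then at most $(1+\eta(1+\eta)\Lambda)\nu_j^f=\Lambda\nu_j^f$, which completes the induction. Letting $b\to\infty$ in the displayed bound gives $R_j(\rho)\le(1+\delta)\nu_j(\rho)$, and the claim follows.

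By structural induction, a history marked with $\Gamma^{+\delta}$ satisfies $\Gamma$ under $\pi'$. The initial history is marked with $\Phi^{+\delta}$. ∎

By Lemma 7 and monotonicity, $p$ lies in the Slater region iff there are a rational vector $p'>p$ and a rational $\delta>0$ such that a finite-memory policy satisfies $\Phi(p')^{+\delta}$. For each finite memory structure, this is a memoryless randomized synthesis problem on a product MDP, which is decidable [12]. The Slater region is therefore a computably enumerable union of boxes $\{p:p<p'\}$. This completes the proof of Lemma 1.

## B Co-safe Satisfiability

We prove Theorem 4 by reduction from the following undecidable problem [15, 9]. The input consists of rational stochastic $n\times n$ matrices $M_\sigma$, for $\sigma$ in a finite alphabet $\Sigma$, and a vector $f\in\{0,1\}^n$. The question is whether some word $w$ has $\alpha_0M_wf>1/2$, where $\alpha_0=(1,0,\dots,0)$.

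**Types.** We use mutually exclusive Boolean formulas, called *types*. Each has a *colour* $k\in\mathbb Z_3$.

- *Inner* types are $(k,\sigma)$ with $\sigma\in\Sigma\cup\{\#\}$.
- *Leaf* types are $(k,\ell)$ with $\ell$ in a finite set $\mathcal N$ of names.

The names are $0,1,\dots,n$, two names $\mathsf e$ and $\mathsf r$, a filler, and the fresh names introduced below. Put $\vartheta=1/(2|\mathcal N|)$. Let $\mathit{in}_k$ be the disjunction of the inner types of colour $k$, and $\mathit{leaf}$ the disjunction of all leaf types.

Let $v$ be an inner state of colour $k$ in a Markov chain. Its *children* are its inner successors of colour $k+1$. Let $y_\ell(v)$ be the probability that the next state has type $(k,\ell)$. Let $b(v)$ be the probability that the next state is neither a child nor a leaf of colour $k$. Summing over the children $v'$, put

$$Y_\ell(v)=\sum_{v'}P(v,v')\,y_\ell(v'),\qquad\varepsilon(v)=b(v)+\sum_{v'}P(v,v')\,b(v').$$

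For a Boolean formula $t$, let

$$\psi_k[t]=(\mathit{in}_k\vee\mathit{in}_{k+1})\,\mathbf U\,(t\wedge\neg\mathit{in}_k\wedge\neg\mathit{in}_{k+1}).$$

Let $\tilde y_\ell$ and $\tilde Y_\ell$ be the probabilities at $v$ of $\psi_k[(k,\ell)]$ and $\psi_k[(k+1,\ell)]$. Outside an event of probability $\varepsilon$, the path moves either to a leaf of colour $k$, or to a child and then to a leaf of colour $k+1$ or an inner state of colour $k+2$. Hence

$$y_\ell\le\tilde y_\ell\le y_\ell+\varepsilon,\qquad Y_\ell\le\tilde Y_\ell\le Y_\ell+\varepsilon.\tag3$$

**Comparisons.** Let $\psi[t]$ be either $\mathbf Xt$ or $\psi_k[t]$, and call its probability the *mass* of $t$. Mass is additive and has total at most one. For a leaf type $h$ of colour $k$ with a fresh name, the co-safe formula

$$\mathbb P_{>1-\vartheta}(\psi[\neg t_1\wedge\neg h])\wedge\mathbb P_{>\vartheta}(\psi[t_2\vee h])$$

implies $\operatorname{mass}(t_1)<\operatorname{mass}(t_2)$. Conversely, suppose that the total mass is one and $\operatorname{mass}(t_1)<\operatorname{mass}(t_2)<\vartheta$. The formula then holds for a suitable mass of $h$ in $(0,\vartheta)$. We call $h$ a *helper*.

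This extends to strict inequalities between nonnegative rational combinations of masses. Clear denominators and repeat each term according to its coefficient. For each occurrence on the left, introduce a fresh leaf type required to have larger mass. For each occurrence on the right, introduce one required to have smaller mass. Then compare the unions of these two families of *copies*. If the inequality is true and its right-hand terms are positive, suitable masses for the copies exist.

**The formula.** Let $\Xi$ say that the state has some inner type $(k,\sigma)$, and impose through comparisons that $b<y_{\mathsf e}$ and, for $1\le i\le n$,

$$\tilde y_i+4\tilde y_{\mathsf e}<\sum_{j=1}^nM_\sigma(i,j)\,\tilde Y_j\quad\text{and}\quad\tilde Y_0<\tilde y_0\qquad\text{if }\sigma\in\Sigma,\tag4$$

$$2y_i+4y_{\mathsf e}<(1+2f_i)\,y_0\qquad\text{if }\sigma=\#.\tag5$$

The final formula is the conjunction of $\Xi$, $\mathit{in}_0$, the inequality $y_0+2y_{\mathsf r}<y_1$, and

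$$\mathbb P_{>1-\vartheta}\big(\Xi\,\mathbf U\,(\mathit{leaf}\wedge\neg h)\big)\wedge\mathbb P_{>\vartheta}\big(\mathbf X((0,\mathsf r)\vee h)\big),\tag6$$

where $h$ is a fresh helper of colour $0$. This formula is co-safe and has nesting depth two. Put $\mathrm{loss}=1-\mathbb P(\Xi\,\mathbf U\,\mathit{leaf})$. At a state satisfying the formula, (6) gives

$$\mathrm{loss}+\mathbb P(\mathbf Xh)<\vartheta<y_{\mathsf r}+\mathbb P(\mathbf Xh),$$

so $\mathrm{loss}<y_{\mathsf r}$.

**Soundness.** Suppose that $v_0$ satisfies the formula, but $\alpha f\le1/2$ for every distribution of the form $\alpha=\alpha_0M_w$. For such an $\alpha$ and an inner state $v$, put

$$\Delta_\alpha(v)=\sum_{i=1}^n\alpha[i]\,y_i(v)-y_0(v)+2b(v).$$

This quantity is always at most $2$. If $v\models\Xi$ has letter $\#$, then (5) gives $\Delta_\alpha(v)\le0$. If $v\models\Xi$ has letter $\sigma\in\Sigma$, then (3) and (4) give

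$$\sum_i\alpha[i]\,y_i-y_0+4b\le\sum_j(\alpha M_\sigma)[j]\,Y_j-Y_0+2\varepsilon .$$

By the definition of $\varepsilon$, this says that

$$\Delta_\alpha(v)\le\sum_{v'}P(v,v')\,\Delta_{\alpha M_\sigma}(v').$$

Unfold this inequality $N$ times from $v_0$, stopping at states that have letter $\#$ or violate $\Xi$. A path can contribute positively only if it reaches an inner state violating $\Xi$ through states satisfying $\Xi$, or if its first $N$ states satisfy $\Xi$. Paths of the first kind violate $\Xi\,\mathbf U\,\mathit{leaf}$, and so do paths that satisfy $\Xi$ forever. Letting $N\to\infty$, we obtain

$$y_1(v_0)-y_0(v_0)\le\Delta_{\alpha_0}(v_0)\le2\,\mathrm{loss}<2y_{\mathsf r}(v_0).$$

This contradicts $y_0+2y_{\mathsf r}<y_1$.

**Completeness.** Let $w=\sigma_0\cdots\sigma_{N-1}$ satisfy $\alpha_0M_wf>1/2$, and put $\sigma_N=\#$. Take states $v_0,\dots,v_N$, where $v_t$ has type $(t\bmod3,\sigma_t)$. For $t<N$, the state $v_t$ moves to $v_{t+1}$ with probability $1/2$. All other transitions of each $v_t$ lead to absorbing leaves of its own colour. Then $b=\varepsilon=0$, and every total mass is one.

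Start from the unnormalized values $y_{\mathsf e}=y_{\mathsf r}=0$ and

$$y_0(v_N)=2,\qquad y_i(v_N)=1+2f_i,$$

$$y_0(v_t)=\tfrac12y_0(v_{t+1}),\qquad y_i(v_t)=\tfrac12\sum_jM_{\sigma_t}(i,j)\,y_j(v_{t+1}).$$

These satisfy (4) and (5) with equality, and $y_1(v_0)>y_0(v_0)$. Working backwards from $v_N$, lower $y_1,\dots,y_n$ slightly, raise $y_0$ slightly, and make $y_{\mathsf e}$ and $y_{\mathsf r}$ small and positive. All required inequalities then hold strictly.

Choose the masses of the copies. Scale all values chosen so far by a common factor, so that their sum at each state is below $\vartheta$. Next choose the masses of the helpers, giving the helper of (6) positive mass only at $v_0$. The total at each state is at most $|\mathcal N|\vartheta=1/2$, and the filler takes the remaining probability. Every $v_t$ satisfies $\Xi$, so $\mathrm{loss}=0$. The resulting finite chain satisfies the formula at $v_0$. ∎
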